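# Simplicial Depth without General Position: Tight Bounds from Halfspace Depth in Every Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Burr, Rafalin and Souvaine [6] found the least and the greatest simplicial depth of a point of halfspace depth $h$ among $n$ points in the plane, assuming general position. We solve this problem for Liu's depth in every dimension $d$, without general position, for $1\le h\le (n-d+1)/2$. This is the whole range that general position allows. The bounds are exact for each value of a further parameter, the least number of data points whose convex hull contains the query point.

The revised depth of [6] gives weight $1/2$ to simplices that have the query point on their boundary. For $d\ge2$, we prove that normalized halfspace depth $\tau\le1/2$ forces revised depth at least $(d+1)\tau^d-2d\tau^{d+1}$, for every data set and every distribution. No smaller weight has this property. In the plane we find the exact minimum of the revised depth for all $h\le n/2$.

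## 1 Introduction

A depth function ranks the points of $\mathbb R^d$ by their centrality within a data set or a distribution. Two standard examples are *halfspace depth* [16] and *simplicial depth* [10]. This paper asks how much the first determines about the second.

A *data set* $\mathcal S=\{X_1,\dots,X_n\}$ in $\mathbb R^d$ has $n\ge d+1$ points, with repetitions allowed. A set $Y\subseteq[n]=\{1,\dots,n\}$ *covers* the query point $x$ if $x\in\operatorname{conv}\{X_i:i\in Y\}$. We put $\binom ab=0$ when $a<b$.

### 1.1 Simplicial Depth Background

**Definition 1. Halfspace depth (Tukey [16]):** The depth $h$ of $x$ is the least number of data points in a closed halfspace containing $x$. Its normalized value is $\tau=h/n$. For a distribution, $\tau$ is the infimum of the probabilities of these halfspaces.

**Definition 2. Simplicial depth (Liu [10]):** If $c$ subsets of size $d+1$ cover $x$, then $SD_{Liu}(\mathcal S;x)=c/\binom n{d+1}$.

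**Definition 3. Revised simplicial depth (Burr, Rafalin and Souvaine [6]):** Give $d+1$ points weight $1$ if $x$ is in the relative interior of their convex hull, weight $1/2$ if $x$ is on its relative boundary, and weight $0$ otherwise. Then $SD_{BRS}$ is the average weight of the $(d+1)$-subsets of the data. For a distribution it is the expected weight of $d+1$ independent observations.

In [6], the extreme values of $c$ for given $n$ and $h$ were determined for planar data and query points in general position. In higher dimensions, Wagner [17], building on Wagner and Welzl [18], proved that $c\ge\Lambda(\tau)n^{d+1}/(d+1)!-O(n^d)$, where

$$\Lambda(\tau)=(d+1)\tau^d-2d\tau^{d+1}.$$

Bukh, Matoušek and Nivasch [5] showed that the function $\Lambda$ is best possible. Afshani, Sheehy and Stein [2] obtained the tight orders $\Omega(nh^d)$ and $O(n^dh)$ in general position.

In general position, Gale duality turns the simplices containing $x$ into the facets of a simplicial polytope; see Lee [9] and Welzl [19]. Exact bounds in that case therefore follow from the $g$-theorem [4, 14], and we do not claim them as new. Maksimenko [11] records the lower bound in the language of polytopes. Without general position, the duals are the almost neighborly configurations studied by Nill and Padrol [13], to which the $g$-theorem does not apply. Nevo *et al.* [12] proved related face number bounds for polytopes with one nonsimplex facet, without a depth parameter.

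### 1.2 Problems in the Degenerate Case

**Perturbation:** Moving the data slightly into general position cannot increase $c$. It can, however, decrease $h$, even to $0$. Exact lower bounds thus do not follow by taking limits.

**Boundary points:** The revised definition matters only when $x$ lies on the boundary of a simplex, a case that the bounds of [6] exclude. The lower bound of [6] can fail there (Proposition 1).

## 2 Revised Bounds

**Definition 4. Covering order:** If $h\ge1$, the *covering order* $q$ of $x$ is the least size of a set that covers $x$.

By Carathéodory's theorem, $1\le q\le d+1$. The data points have $q=1$, and points in general position with the data have $q=d+1$. Put

$$\nu=d+1-q,\qquad w=n-d-2h+2,\qquad \beta_q(i)=\binom{i+q-1}{q-1}-\binom{i-h+q-1}{q-1},$$

and define

$$L=w\binom{h+d-1}{d}+2\binom{h+d-1}{d+1},$$

$$E_q=\binom{n-q}{\nu}-\binom{h+\nu-2}{\nu}-w\binom{h+\nu-2}{\nu-1}\quad(q\le d),\qquad E_{d+1}=0,$$

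$$U_q=\sum_{i=0}^{n-q}\binom i\nu\,\beta_q\big(\min(i,n-q-i)\big)\quad(q\ge2),\qquad U_1=\binom n{d+1}-\binom{n-h}{d+1}.$$

**Theorem 1.** Let $d\ge1$, $1\le h\le(n-d+1)/2$ and $1\le q\le d+1$. For every data set of $n$ points in $\mathbb R^d$ and every point of halfspace depth $h$ and covering order $q$,

$$L+E_q\;\le\;c\;\le\;U_q.$$

Both bounds are attained for all such $n,d,h,q$. Moreover $E_q\ge0$, so $L$ is the exact minimum when $q$ is not specified.

For $d=2$ and $q=3$ these are the bounds of [6]. In particular, $L=nh^2/2+nh/2-2h^3/3-h^2-h/3$ in the plane.

**Theorem 2.** Let $d\ge2$.

(a) For every data set or distribution in $\mathbb R^d$, every point of normalized halfspace depth $\tau\le1/2$ satisfies $SD_{BRS}\ge\Lambda(\tau)$.

(b) Statement (a) becomes false if the weight $1/2$ in Definition 3 is replaced by any smaller number.

For fixed $d$ and $1\le h\le(n-d+1)/2$,

$$L=\binom{h+d-1}{d}\Big(n-d-\frac{2d(h-1)}{d+1}\Big)=\big(1+O(1/h)\big)\binom n{d+1}\Lambda(h/n),\tag{1}$$

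uniformly in $n$. The two depths agree when $q=d+1$. Hence Theorem 2(a) is tight in this range up to a factor $1+O(1/h)$.

## 3 The Covering Complex

From now on $x=0$. In this section $h\ge1$ is arbitrary. We write $D=n-d-1$.

**Definition 5. Covering complex:** $\Delta=\{T\subseteq[n]:[n]\setminus T\text{ covers }0\}$.

The complex $\Delta$ has $c$ faces of size $D$. By the separation theorem, its smallest nonface has size $h$. It is a nerve complex of the kind whose face rings were studied by Ayzenberg and Buchstaber [3].

### 3.1 Known Facts

The *face ring* $\mathbb R[\Gamma]$ of a complex $\Gamma$ on $[n]$ is $\mathbb R[z_1,\dots,z_n]$ modulo the monomials whose supports are nonfaces. Its Hilbert series is $\sum_{T\in\Gamma}(t/(1-t))^{|T|}$.

Let $\theta=(\theta_1,\dots,\theta_D)$ and $y$ be generic linear forms. In particular, $\theta$ stays linearly independent when restricted to any $D$ variables, and $(\theta,y)$ does when restricted to any $D+1$ variables. We use three published results.

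**F1. Gale duality [21, Lecture 6]:** If $q=d+1$, then $\Delta$ is the boundary complex of a simplicial $D$-polytope, with some elements of $[n]$ possibly unused. Conversely, the boundary complex of any simplicial $D$-polytope with at most $n$ vertices is the covering complex of $n$ points in $\mathbb R^{n-D-1}$. For $D=0$ this complex is $\{\emptyset\}$.

**F2. Reisner and Stanley [14, 15]:** Let $\Gamma$ be the boundary complex of a simplicial $D$-polytope. Then $\theta$ is a regular sequence on $\mathbb R[\Gamma]$, and also on the face ring of the ball obtained by deleting a vertex. The ring $\mathbb R[\Gamma]/(\theta)$ vanishes above degree $D$. For $i\le D/2$, multiplication by $y^{D-2i}$ maps its degree $i$ part bijectively onto its degree $D-i$ part. The dimensions of its graded parts form the *h-vector* of the polytope.

**F3. Billera and Lee [4]:** Given any nonzero standard graded algebra and any $e\ge0$, there is a simplicial $e$-polytope whose h-vector, in degrees at most $e/2$, consists of the partial sums of the Hilbert function of that algebra.

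### 3.2 Properties of the Covering Complex

The first lemma describes exactly what a perturbation loses. It applies the partition of subsets by their optimal basis, familiar from nondegenerate LP-type problems [7], to the distance from $0$ to a convex hull.

**Lemma 1.** There are complexes $\Delta_0\subset\Delta_1\subset\dots\subset\Delta_r=\Delta$ with the following properties. The complex $\Delta_0$ either has no faces or is the boundary complex of a simplicial $D$-polytope. Each difference $\Delta_s\setminus\Delta_{s-1}$ is an interval $\{T:V\subseteq T\subseteq W\}$ with $|W|\ge D+1$.

*Proof.* Choose $\delta>0$ so that the convex hull of every noncovering set is at distance more than $2\delta$ from $0$. Choose points $b_i$ within $\delta$ of $X_i$ whose coordinates are algebraically independent over $\mathbb Q$. Let $\rho(Y)$ be the distance from $0$ to $\operatorname{conv}\{b_i:i\in Y\}$, with $\rho(\emptyset)=\infty$. Then $Y$ covers $0$ in the original data if and only if $\rho(Y)\le\delta$.

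The chain consists of the complexes $\{T:\rho([n]\setminus T)\le a\}$ for $0\le a\le\delta$. Any $d$ of the $b_i$ are linearly independent, so F1 gives the assertion about $\Delta_0$.

For $1\le|B|\le d$, let $p_B$ be the orthogonal projection of $0$ onto the affine hull of $\{b_i:i\in B\}$. The number $|p_B|^2$ is a rational function over $\mathbb Q$ of these points. It depends on each of them, since it is positive and tends to $0$ when any one of them does. By algebraic independence, the numbers $|p_B|$ are distinct.

Suppose $\rho(Y)=a>0$, and let $p$ be the nearest point of the hull. All $b_i$ with $i\in Y$ satisfy $\langle b_i,p\rangle\ge a^2$. Carathéodory's theorem in the hyperplane $\langle\cdot,p\rangle=a^2$ gives $B\subseteq Y$ with $|B|\le d$, $p\in\operatorname{conv}\{b_i:i\in B\}$ and $p=p_B$. Thus $a$ determines both $B$ and $C=\{i:\langle b_i,p_B\rangle\ge a^2\}$.

It follows that the sets $Y'$ with $\rho(Y')=a$ are exactly those with $B\subseteq Y'\subseteq C$. Their complements form an interval with $W=[n]\setminus B$, and $|W|\ge n-d=D+1$. $\square$

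Let $A=\mathbb R[\Delta]/(\theta)$, $\alpha_i=\dim A_i$ and $N_i=\binom{i+d}d$. Part (c) below is a Lefschetz property of the kind proved for doubly Cohen–Macaulay complexes by Adiprasito, Papadakis and Petrotou [1]. Here Lemma 1 reduces it to F2.

**Lemma 2.**

(a) $\sum_i\alpha_it^i=\sum_{T\in\Delta}t^{|T|}(1-t)^{D-|T|}$. For $0\le j\le D$, the number of faces of size $D-j$ is $\sum_{i=0}^D\binom{D-i}j\alpha_i$. In particular, $c=\alpha_0+\dots+\alpha_D$.

(b) $\alpha_i=N_i$ for $i<h$, and $\alpha_i\le\beta_{d+1}(i)$ for all $i$.

(c) For $i\le D/2$, multiplication by $y^{D-2i}$ is injective on $A_i$.

(d) Let $D\ge1$, $h\ge2$ and $j\in[n]$. Let $\alpha'_i$ be the corresponding numbers for the data with $X_j$ removed. Then $\dim(z_jA)_{i+1}=\alpha'_i$.

*Proof.* The kernel of $\mathbb R[\Delta_s]\to\mathbb R[\Delta_{s-1}]$ is a free module of rank one over $\mathbb R[z_i:i\in W]$, generated by $\prod_{i\in V}z_i$. The other variables act on it as zero. Since $|W|\ge D+1$, the sequence $(\theta,y)$ is regular on it.

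Regularity passes to extensions of modules. So $(\theta,y)$ is regular on the kernel $K$ of $\mathbb R[\Delta]\to\mathbb R[\Delta_0]$. Together with F2, this shows that $\theta$ is regular on $\mathbb R[\Delta]$ and that

$$0\to K/\theta K\to A\to\mathbb R[\Delta_0]/(\theta)\to0$$

is exact. Multiplication by $y$ is injective on $K/\theta K$.

(a) Regularity of $\theta$ gives the series. Substituting $t=u/(1+u)$ gives $\sum_Tu^{|T|}=\sum_i\alpha_iu^i(1+u)^{D-i}$. Now compare the coefficients of $u^{D-j}$.

(b) The ring $\mathbb R[z_1,\dots,z_n]/(\theta)$ is a polynomial ring in $d+1$ variables, in which every $z_i$ is nonzero. The ring $A$ is its quotient by an ideal that has nothing below degree $h$ and contains a nonzero form of degree $h$.

(c) Let $f\in A_i$ and $y^{D-2i}f=0$. By F2, the image of $f$ in $\mathbb R[\Delta_0]/(\theta)$ is zero. Hence $f\in K/\theta K$, where $y$ acts injectively, and so $f=0$.

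(d) Let $\Delta-j$ consist of the faces avoiding $j$. Intersect the chain of Lemma 1 with $\Delta-j$. The first complex is now the sphere, a ball as in F2, or has no faces. The surviving intervals have $|W|\ge D$. As above, $\theta$ is regular on $\mathbb R[\Delta-j]$.

Since $A/z_jA=\mathbb R[\Delta-j]/(\theta)$, the Hilbert series of $z_jA$ is $\sum_{j\in T\in\Delta}t^{|T|}(1-t)^{D-|T|}$. The sets $T\setminus\{j\}$ in this sum form the covering complex of the data without $X_j$. By (a), the sum is $t\sum_i\alpha'_it^i$. $\square$

**Corollary 1.** If $q=d+1$, then $\alpha_i=\alpha_{D-i}$ for $0\le i\le D$, and $h\le(n-d+1)/2$.

*Proof.* By F1 and F2, the $\alpha_i$ are symmetric and vanish above degree $D$. By Lemma 2(b), they increase strictly up to degree $h-1$. Hence $h-1\le D/2$. $\square$

## 4 Bounds on Liu's Depth

This section proves Theorem 1. Put $k=h-1$, so that $k\le D/2$ and $w=D+1-2k$. Note that

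$$L=wN_k+2\sum_{i<k}N_i.$$

For $q\le d$ put $M_i=\binom{i+\nu-1}{\nu-1}$. Summing binomial coefficients gives

$$E_q=\sum_{i=k}^DM_i-wM_k.\tag{2}$$

The $M_i$ are nondecreasing, so $E_q\ge0$.

### 4.1 The Lower Bound

By Lemma 2(b) and (c), $\alpha_{D-i}\ge\alpha_i=N_i$ for $i<k$, and $\alpha_i\ge N_k$ for $k\le i\le D-k$. Summing gives $c\ge L$, which settles the case $q=d+1$.

Now let $q\le d$. Take a covering set $Q$ of size $q$, and let $I$ be the ideal of $A$ generated by the $z_j$ with $j\in Q$. Since $[n]\setminus Q$ is a face of $\Delta$, the ring $A/I$ is a polynomial ring in $n-q-D=\nu$ variables. Therefore

$$\alpha_i=M_i+\dim I_i.$$

For $k\le i\le D-k$, multiplication by $y^{i-k}$ embeds $I_k$ in $I_i$. Hence

$$\alpha_i\ge M_i+N_k-M_k\qquad(k\le i\le D-k).$$

For $0\le i<k$, choose $j\in Q$. Removing $X_j$ leaves halfspace depth at least $k>i$, and $i\le(D-1)/2$. Lemma 2(d), followed by (c) and (b) for the smaller data set, gives

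$$\dim I_{D-i}\ge\dim(z_jA)_{D-i}=\alpha'_{D-1-i}\ge\alpha'_i=N_i.$$

Thus $\alpha_{D-i}\ge M_{D-i}+N_i$, while $\alpha_i=N_i$. Adding over all degrees,

$$c\ge2\sum_{i<k}N_i+w(N_k-M_k)+\sum_{i=k}^DM_i=L+E_q.$$

### 4.2 Tightness of the Lower Bound

Let $m=2k+d+1$. For small $\varepsilon>0$ define

$$u_i=(1,i,\dots,i^{d-1})\quad(2\le i\le m),\qquad u_1=\sum_{p=2}^q(-\varepsilon)^{p-2}u_p,\qquad v_i=(-1)^iu_i.$$

For $q=1$ this means $u_1=0$. The data consist of $v_1,\dots,v_{m-1}$ and $w$ copies of $v_m$, which makes $n$ points.

Consider a $d\times d$ minor of $(u_1,\dots,u_m)$ whose column set does not contain $[q]$. We claim that it is positive. If column $1$ is absent, the minor is a Vandermonde determinant. Otherwise let $p$ be the least element of $[q]$ that is absent. The leading term in $\varepsilon$ comes from $(-\varepsilon)^{p-2}u_p$, and moving $u_p$ past $u_2,\dots,u_{p-1}$ cancels its sign. This proves the claim.

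Call a set of indices *alternating* if its elements, in increasing order, alternate in parity. The set $[q]$ covers $0$, because $v_1+\sum_{p=2}^q\varepsilon^{p-2}v_p=0$. In a set of indices not containing $[q]$, any $d$ or fewer vectors are independent, by the claim. By Cramer's rule, $d+1$ of them cover $0$ exactly when their indices alternate. So a set covers $0$ if and only if it contains $[q]$ or an alternating set of size $d+1$. In particular, the covering order is $q$.

Deleting an index shortens the longest alternating set by at most $2$, so $0$ stays covered after any $k$ deletions. Deleting $1,3,\dots,2k+1$ destroys $[q]$ and leaves no alternating set of size greater than $d$. The halfspace depth is therefore $h$.

To count the alternating sets of size $d+1$, write their gaps as $2e_1+1,\dots,2e_d+1$. Those ending at $m-r$ correspond to the nonnegative solutions of $\sum e_s\le k-\lceil r/2\rceil$. There are $N_{k-\lceil r/2\rceil}$ of these for $0\le r\le2k$. Counting the copies of $v_m$, the total is $L$. This finishes the case $q=d+1$.

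For $q\le d$, an alternating set of size $d+1$ containing $[q]$ has $\nu$ free gaps and ends at $d+1+2\sum e_s$. Counting copies again, there are $wM_k+\sum_{i<k}M_i$ such sets. Altogether $\binom{n-q}\nu$ subsets of size $d+1$ contain $[q]$. Hence

$$c=L+\binom{n-q}\nu-wM_k-\sum_{i<k}M_i=L+E_q.$$

### 4.3 The Upper Bound and its Tightness

Every covering set includes one of the $h$ points of a minimizing halfspace, so $c\le U_1$. Equality holds for $h$ copies of $0$ and $n-h$ copies of another point.

For $q\ge2$ we combine a projection with Stanley's method for the upper bound theorem [15]. No data point is $0$. So the linear functionals that are positive at $h$ data points and negative at the rest form a nonempty open set. Choose a generic linear map $\pi:\mathbb R^d\to\mathbb R^{q-1}$ whose first coordinate lies in this set.

Projection cannot decrease halfspace depth, so the projected data have depth exactly $h$. The map $\pi$ is injective on the span of any $q-1$ data points, so the covering order is still $q$.

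Every covering set remains one after projection. Apply Lemma 2 and Corollary 1 to the projected data, with $q-1$ and $n-q$ in place of $d$ and $D$. Writing $\tilde\alpha_i$ for their numbers, we get

$$c\le\sum_{i=0}^{n-q}\binom{n-q-i}\nu\tilde\alpha_i=\sum_{i=0}^{n-q}\binom i\nu\tilde\alpha_{\min(i,n-q-i)}\le U_q.$$

For tightness, apply F3 to $\mathbb R[s_1,\dots,s_{q-1}]/(s_1^h)$. This gives a simplicial $(n-q)$-polytope with h-vector $\beta_q(\min(i,n-q-i))$. It has at most $n-q+\beta_q(1)\le n$ vertices. By F1, its boundary is the covering complex of $n$ points in $\mathbb R^{q-1}\subseteq\mathbb R^d$.

These data have covering order $q$, and $c=U_q$ by Lemma 2(a). By Lemma 2(b), their halfspace depth is the first $i$ at which the h-vector falls below $\binom{i+q-1}{q-1}$. Since $h-1\le(n-q)/2$, this is $h$. Theorem 1 is proved. $\square$

In this last example, $0$ is in the relative interior of the hull of every covering set. Since $SD_{BRS}\le SD_{Liu}$, we obtain the following.

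**Corollary 2.** Under the hypotheses of Theorem 1, and for $q\ge2$, the maximum of $SD_{BRS}$ is also $U_q/\binom n{d+1}$.

## 5 The Effect of the Revised Definition

### 5.1 Bounds in $\mathbb R^d$

**Lemma 3.** Suppose that $0$ is not in the interior of the convex hull of $a_0,\dots,a_d\in\mathbb R^d$. Let $G_0,\dots,G_d$ be independent standard Gaussian vectors and let $\varepsilon>0$. Then the points $a_i+\varepsilon G_i$ cover $0$ with probability at most $1/2$.

*Proof.* Choose a unit vector $u$ with $\langle u,a_i\rangle\ge0$ for all $i$. The heights $\xi_i=\langle u,a_i+\varepsilon G_i\rangle$ are independent of each other and of the projections onto $u^\perp$. Condition on these projections, which almost surely span $u^\perp$ affinely. The coefficient vectors of their convex combinations equal to $0$ form either the empty set or a segment $[\mu,\mu']$.

In the first case $0$ is not covered. In the second, up to a null event, $0$ is covered when exactly one of the events $\mu\cdot\xi<0$ and $\mu'\cdot\xi<0$ occurs. Their probabilities $p,p'$ are at most $1/2$. Decreasing events in independent variables are positively correlated (Harris [8]). The probability of covering is therefore at most

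$$p+p'-2pp'=\tfrac12-2(\tfrac12-p)(\tfrac12-p')\le\tfrac12.\qquad\square$$

*Proof of Theorem 2.* Give a finite point set the *score* $1$, $1/2$ or $0$ according as $0$ lies in the interior of its convex hull, on its boundary, or outside it. Interior and boundary are now taken in $\mathbb R^d$. The score never exceeds the weight of Definition 3, and it cannot decrease when points are added.

Let $\sigma(F)$ be the expected score of $d+1$ independent observations from a distribution $F$. We first prove $\sigma(F)\ge\Lambda(\tau)$. Note that $\Lambda'(t)=d(d+1)t^{d-1}(1-2t)\ge0$ on $[0,1/2]$.

*Step 1: $F$ has a density.* This case is due to Wagner [17], and it also follows from Theorem 1. The normalized halfspace depth of a sample of size $n$ tends to $\tau$ almost surely, by the uniform law of large numbers for halfspaces. Almost surely the sample has $h=0$ or $q=d+1$, and in the latter case Theorem 1 applies by Corollary 1. The expected simplicial depth of the sample is $\sigma(F)$. Let $n\to\infty$ and use the first equality in (1).

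*Step 2: $F$ has no atom at $0$.* Radial projection changes neither $\tau$ nor $\sigma$, so assume that $X\sim F$ is a unit vector. Let $F_\varepsilon$ be the law of $X+\varepsilon G$, where $G$ is an independent standard Gaussian vector. For a unit vector $u$, both $\langle u,G\rangle$ and $\langle X,G\rangle$ are standard normal given $X$. Hence

$$P(\langle u,X+\varepsilon G\rangle\ge0)=P(\langle u+\varepsilon G,X\rangle\ge0)\ge\tau,$$

where the inequality follows by conditioning on $G$. Step 1 now gives $\sigma(F_\varepsilon)\ge\Lambda(\tau)$.

For any fixed $d+1$ points, the upper limit as $\varepsilon\to0$ of the probability that their perturbations cover $0$ is at most their score. This is clear for scores $0$ and $1$, and it is Lemma 3 for score $1/2$. The reverse Fatou lemma gives $\sigma(F)\ge\limsup\sigma(F_\varepsilon)\ge\Lambda(\tau)$.

*Step 3: $F$ has an atom of mass $a$ at $0$.* Let $F'$ be $F$ conditioned on $X\ne0$, and let $\tau'$ be its halfspace depth. Then $1-\tau=(1-a)(1-\tau')$, so $\tau'\le\tau$. Put $\psi(t)=(\frac12-\Lambda(t))/(1-t)^{d+1}$. A set containing $0$ scores at least $1/2$, so Step 2 gives

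$$\sigma(F)\ge\tfrac12-(1-a)^{d+1}\big(\tfrac12-\Lambda(\tau')\big)=\tfrac12-(1-\tau)^{d+1}\psi(\tau').$$

On $[0,1/2]$ we have $t(1-2t)\le1/8$. Since $d\ge2$,

$$\frac{(1-t)^{d+2}}{d+1}\,\psi'(t)=\tfrac12-t^d-d\,t^{d-1}(1-2t)\ge\tfrac12-\frac{d+2}{2^{d+1}}\ge0.$$

Thus $\psi(\tau')\le\psi(\tau)$, and $\sigma(F)\ge\Lambda(\tau)$.

*Step 4: Data sets.* Draw $d+1$ indices with replacement, and complete the indices drawn to a set of size $d+1$ uniformly at random. The resulting set is uniformly distributed, and the completion does not decrease the score. So $SD_{BRS}$ is at least $\sigma$ of the empirical distribution, whose halfspace depth is $h/n$. This proves (a).

For (b), let the boundary weight be $\omega<1/2$. Spread mass $2\tau$ uniformly over the unit sphere of a hyperplane through $0$, and put the remaining mass at one point off the hyperplane. The halfspace depth is $\tau$.

Almost surely, covering $0$ requires at least $d$ observations in the hyperplane. Exactly $d$ of them cover $0$ with probability $2^{1-d}$ (Wendel [20]), and then $0$ is on the relative boundary of the simplex. The weighted depth is therefore

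$$\omega(d+1)(1-2\tau)(2\tau)^d2^{1-d}+O(\tau^{d+1})=2\omega(d+1)\tau^d+O(\tau^{d+1}).$$

This is less than $\Lambda(\tau)$ for small $\tau$. $\square$

### 5.2 The Exact Minimum in $\mathbb R^2$

**Proposition 1.** Let $0\le h\le n/2$. Over all planar data sets of size $n$ and all points of halfspace depth $h$, the minimum of $\binom n3SD_{BRS}$ is

$$f(n,h)=\frac{nh^2}2-\frac{2h^3}3-\frac h3.$$

This is smaller than the general position minimum of [6] by $h(n-2h)/2$.

*Proof.* Write $R=\binom n3SD_{BRS}$, and suppose first that $0$ is not a data point. Consider the lines through $0$ with data on both rays. There are at most $h$ of them, since each contributes a point to every closed halfplane containing $0$. A line with $a$ and $b$ points on its two rays carries $ab$ covering pairs and $ab(a+b-2)/2$ covering triples. Let $P_2$ and $P_3$ be the totals over these lines.

Apply the smoothing of Step 2 to the empirical distribution. Perturbed copies of $v,v,-v$ cover $0$ with probability tending to $1/3$, because the negative of the third must have the middle one of three identically distributed directions. This applies to the $P_3$ collinear triples, which have weight $1$ in $R$. It also applies to the $6P_2$ ordered covering triples with a repeated index. Every other triple contributes at most its weight in the limit. Hence

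$$3nh^2-4h^3=n^3\Lambda(h/n)\le6\big(R-\tfrac23P_3\big)+2P_2.$$

Each line contributes $ab(a+b-3)\ge-1$ to $2P_3-P_2$. So $2P_3-P_2\ge-h$, and $R\ge f(n,h)$.

If $0$ is a data point, we use induction on $h$, the case $h=0$ being trivial. Removing that point decreases $h$ by one and $R$ by at least $(n-1)(n-2)/4$. On the other hand,

$$f(n,h)-f(n-1,h-1)=(n+1)(h-\tfrac12)-\tfrac32h^2\le\frac{(n+1)(n-2)}6.$$

For $n\ge5$ this is at most $(n-1)(n-2)/4$. For $(n,h)=(3,1),(4,1),(4,2)$ the differences are $\frac12,1,\frac32$, which are also small enough.

For tightness we use the construction of [5]. Take $h$ antipodal pairs on distinct lines and $n-2h$ copies of a point on a further line. The halfspace depth is $h$. The origin is interior to $2\binom h3+(n-2h)\binom h2$ triangles and on the boundary of $h(n-2)$, which gives $R=f(n,h)$. $\square$

## 6 Maximality at the Center

Zuo and Serfling [22] showed that Liu's depth of a discrete distribution need not be maximal at a center of symmetry. Lemma 2 gives a sample version that is.

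**Definition 6. Symmetrized depth:** Put $SD^*=\binom n{d+1}^{-1}\sum_{i=0}^D\alpha_{\min(i,D-i)}$ if $h\ge1$, and $SD^*=0$ otherwise.

By Lemma 2(a), $SD^*$ depends only on the numbers of covering sets of each size, so it is affine invariant.

**Proposition 2.** For every data set:

(a) $SD^*\le SD_{Liu}$, with equality when $q=d+1$.

(b) If $1\le h\le(n-d+1)/2$, then $L\le\binom n{d+1}SD^*\le U_{d+1}$, whatever the covering order.

(c) Every center of halfspace symmetry, that is, every point with $h\ge n/2$, maximizes $SD^*$.

*Proof.* Part (a) follows from Lemma 2(c) and Corollary 1. For (b), Lemma 2 gives $N_{\min(i,h-1)}\le\alpha_i\le\beta_{d+1}(i)$ for $i\le D/2$. For (c), every point has $\alpha_i\le N_i$, and equality holds for all $i\le D/2$ when $h\ge n/2$. $\square$

## 7 Open Problems

### 7.1 Larger Halfspace Depth

Degenerate data allow $h>(n-d+1)/2$. We have not determined the minimum of Liu's depth in that range.

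### 7.2 The Revised Depth in Higher Dimensions

For $d\ge3$ we determine the minimum of the revised depth only up to the factor in (1). Its exact value remains open.

## 8 Summary

For $1\le h\le(n-d+1)/2$, the planar bounds of [6] extend to exact bounds on Liu's depth in every dimension, for every covering order and without general position. For $d\ge2$ and $\tau\le1/2$, the revised depth satisfies Wagner's bound with no error term, and $1/2$ is the least boundary weight for which this holds.
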